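# Minimax-Optimal Quantum Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *quantum Bayesian optimization* (BO), or *quantum kernelized bandits*, a learner maximizes an unknown function of bounded RKHS norm by querying quantum reward oracles. After $T$ queries in dimension $d$, the known regret bounds are of order $(\log T)^{3(d+1)/2}$ for the squared exponential (SE) kernel and $T^{3d/(2\nu+2d)}$ for the Matérn-$\nu$ kernel, up to lower-order factors. We determine the optimal rates up to constant factors. The minimax expected regret is $\Theta\big((\log T)^{d+1}/(\log\log T)^d\big)$ for the SE kernel and $\Theta(T^{d/(\nu+d)})$ for every Matérn kernel. Both rates are attained by one algorithm, *quantum weighted design with audits* (Q-WDA), which allows biased mean estimates and any noise of bounded variance. For the linear kernel, Q-WDA has regret $O(d^{3/2}\log(1+T/d^{3/2}))$, matching a recent lower bound. The main tool is a discretization theorem: for any finite set and any positive weight, $O(n^d)$ points control the weighted maximum of every polynomial of degree $n$.

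## 1 Introduction

*Bayesian optimization* (BO), studied in the bandit literature under the name *kernelized bandits*, is the sequential maximization of a black-box function $f$ from noisy evaluations. The regularity of $f$ is described by a kernel, and an algorithm is judged by its *cumulative regret* over $T$ evaluations. With classical observations, regret $\Omega(\sqrt T)$ cannot be avoided [6].

Wan et al. [3] introduced a bandit model in which an evaluation is a call to a unitary that encodes the reward distribution. A mean can then be estimated to accuracy $\epsilon$ with $O(1/\epsilon)$ calls. Dai et al. [1] brought this model to BO and gave a polylogarithmic regret bound for their Q-GP-UCB algorithm with the SE kernel. They left open whether its dependence on $d$ can be reduced, whether rough Matérn functions admit sublinear regret, and what the lower bounds are. All three are parts of one question: *what is the smallest regret that a quantum BO algorithm can guarantee?*

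We answer this question for the three kernels treated in [1]. Our algorithm maintains an estimate of the suboptimality gap of every input. In each stage it queries a small set of inputs, each to an accuracy proportional to its estimated gap. Our contributions are as follows.

- We prove that weighted polynomial norming sets of size $O(n^d)$ exist without any assumption on the geometry of the domain or on the weight (Sec. 5.1). Extrapolating from such a set amplifies errors by only a constant factor.
- We introduce *audits*, which re-estimate the values on which the next decision depends (Sec. 5.2). They remove the logarithmic cost of union bounds over inputs and stages.
- We prove the regret bounds in the last column of the table below, together with high-probability versions (Sec. 5.3).
- We prove matching lower bounds for the SE and Matérn kernels, valid for learners with quantum memory (Sec. 5.4). For the linear kernel, the matching lower bound is due to [5].

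| Kernel | Stated in [1] | Later upper bounds | This work (optimal) |
|---|---|---|---|
| SE | $\widetilde O((\log T)^{3(d+1)/2})$ | $\widetilde O((\log T)^{3(d+1)/2})$ [2] | $O\big((\log T)^{d+1}/(\log\log T)^d\big)$ |
| Matérn | $\widetilde O(T^{3d/(2\nu+d)})$ | $\widetilde O(T^{3d/(2\nu+2d)})$ [2] | $O(T^{d/(\nu+d)})$ |
| Linear | $O((d\log T)^{3/2}\log(d\log T))$ | $O(d^{3/2}\log T\log(dT))$, finite domains [4, 5] | $O(d^{3/2}\log(1+T/d^{3/2}))$ |

Here $\widetilde O$ hides factors polylogarithmic in its argument.

## 2 Related Work

Hikima et al. [2] pointed out that the analysis of [1] treats the error of quantum Monte Carlo as centered and sub-Gaussian, which the subroutine does not guarantee. They gave an algorithm that avoids this assumption and has regret $\widetilde O(T^{3/(1+\beta_p)})$ under polynomial eigendecay of order $\beta_p$. The table uses $\beta_p=1+2\nu/d$. Yi et al. [7] obtained regret $\widetilde O(T^{d_z/(d_z+1)})$ for quantum Lipschitz bandits of zooming dimension $d_z$. For $\nu<1$, their result applied to the metric $\|x-x'\|^\nu$ gives our Matérn upper bound up to logarithmic factors, but it does not exploit higher smoothness.

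Liu, Li and Lui showed that the minimax regret with $K$ arms is $\Theta(K\log(1+T/K))$ [4], proved the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ for linear bandits [5], and used designs of small support in quantum elimination algorithms [4, 5]. Our lower bounds take from [4] the idea of testing one instance against an *interval* of alternatives. We extend it to perturbations with overlapping supports, which the SE kernel forces on us. We know of no earlier quantum lower bound for the SE or Matérn kernel.

Several ingredients come from classical bandits: elimination with optimal designs under misspecification [11], designs reweighted by estimated gaps [12], local polynomial approximation [10], and the bump functions used for Matérn lower bounds [6]. The quantity $(\log T/\log\log T)^d$ appears in the classical SE lower bounds of [8, 9]. Our SE rate has the same order as the maximum information gain $\gamma_T$ (see [8] and the account in [9]).

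Unweighted norming sets of size $O(n^d)$ are called *optimal polynomial meshes*. They are known to exist on convex bodies [14] and on other special classes of sets, such as uniformly perfect subsets of the line [15]. For general compact sets, the best bound we know is $O((n\log n)^d)$ [13]. Connections between meshes, optimal designs and Carathéodory compression appear in [16]. We need arbitrary weights because our weights are built from noisy data.

## 3 Problem Setting and Background

### 3.1 Kernelized Bandits

Let $\mathcal X\subset[-1,1]^d$ be nonempty and compact. The reward function $f$ lies in the reproducing kernel Hilbert space (RKHS) $H_k$ of a kernel $k$, with $\|f\|_{H_k}\le B$. We consider three kernels.

- The *linear* kernel is $k(x,x')=x^\top x'$, with $\mathcal X$ inside the Euclidean unit ball.
- The *SE* kernel is $k(x,x')=\exp(-\|x-x'\|^2/(2l^2))$.
- The *Matérn* kernel with $\nu>0$ is the stationary kernel with $k(x,x)=1$ and spectral density proportional to $(2\nu/l^2+\|\omega\|^2)^{-\nu-d/2}$.

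In each case $k(x,x)\le1$, so $|f|\le B$. If $x_t$ is the input selected in round $t$, the regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

### 3.2 Quantum Bandits/BO

Each input $x$ has a finitely supported reward distribution with mean $f(x)$, encoded by a unitary
$$\mathcal O_x:|0\rangle\mapsto\sum_{\omega\in\Omega_x}\sqrt{P_x(\omega)}\,|\omega\rangle|y_x(\omega)\rangle .$$
In round $t$, the learner classically selects $x_t$ and makes at most one query to $\mathcal O_{x_t}$ or its inverse, possibly controlled. It may use a random seed and keep a finite-dimensional quantum memory. Between queries it may apply any quantum operations and finite-outcome measurements.

We consider *bounded noise*, where $|y_x|\le\sigma$, and the more general *noise with bounded variance*, where $\operatorname{Var}(y_x)\le\sigma^2$. These include the two noise models of [1]. The learner knows $k,B,\sigma$ and $T$. Implied constants may depend on $B$ and $\sigma$. For the SE and Matérn kernels they may also depend on $d,l,\nu$, and in lower bounds on $\mathcal X$.

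For the upper bounds, we divide all rewards by $\max\{2B,\sigma\}$. We may therefore assume $B\le1/2$ and $\sigma\le1$.

**Lemma 1 (Quantum Monte Carlo [17, 18]).** *There is an absolute constant $C_0$ such that, for $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, an algorithm $\mathrm{QMC}(x,\epsilon,\delta)$ makes at most $C_0\epsilon^{-1}\log(1/\delta)$ queries at $x$ and returns $y$ with $\mathbb P(|y-f(x)|>\epsilon)\le\delta$.*

For bounded noise, see [17]. For bounded variance, take the median of $O(\log(1/\delta))$ runs of the estimator of [18, Theorem 1.1], which has error at most $\sigma/n$ with probability at least $2/3$ after $O(n)$ queries.

## 4 Quantum Bayesian Optimization with Weighted Designs

We first describe how estimates are extrapolated from a few inputs (Sec. 4.1), and then present the algorithm (Sec. 4.2).

By compactness, there is a finite set $X\subset\mathcal X$ such that every $x\in\mathcal X$ has some $x'\in X$ with $\|k(x,\cdot)-k(x',\cdot)\|_{H_k}\le1/T$. The algorithm plays only in $X$, and $|X|$ does not enter our bounds. Fix $x^*\in\arg\max_Xf$ and put $\Delta(x)=f(x^*)-f(x)\in[0,1]$ for $x\in X$. Then
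$$R_T\le1+\sum_{t=1}^T\Delta(x_t).\tag{1}$$

### 4.1 Weighted Designs

Let $h:X\to(0,\infty)$ and $\Lambda\ge1$. A *$(D,\Lambda)$-design for $h$* consists of a nonempty set $S\subset X$ with $|S|\le D$ and real coefficients $a(x,z)$, $x\in X$, $z\in S$, such that
$$\sum_{z\in S}|a(x,z)|\,h(z)\le\Lambda h(x),\tag{2}$$
$$\Big|f(x)-\sum_{z\in S}a(x,z)f(z)\Big|\le\frac{h(x)}{16}\tag{3}$$
for all $x\in X$ and all $f$ with $\|f\|_{H_k}\le B$. Thus errors proportional to $h$ on $S$ extrapolate to errors proportional to $h$ on $X$. By (2), for each $x$ we can fix a probability vector $\pi(x,\cdot)$ on $S$ with
$$\pi(x,z)\ge\frac{|a(x,z)|\,h(z)}{\Lambda h(x)}.\tag{4}$$

Put $\epsilon_s=2^{-s}$. A *design rule for stage $s$* assigns a $(D_s,\Lambda)$-design, with set $S_s(h)$, to every function $h\ge\epsilon_s$. We construct such rules in Sec. 5.1.

At the design points we use an estimator with a moment guarantee (proof in App. A).

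**Lemma 2.** *There is an absolute constant $C_1$ such that, for every $\epsilon>0$, an algorithm $\mathrm{Est}(x,\epsilon)$ makes at most $C_1/\epsilon$ queries at $x$ and returns $y$ with $\mathbb E|y-f(x)|^8\le\epsilon^8$.*

### 4.2 Q-WDA Algorithm

Stage $s$ starts with a function $h_s\ge\epsilon_s$, which serves as an estimate of $\Delta+\epsilon_s$. Given a design $(S,a)$ for $h_s$ and current estimates $(y_z)_{z\in S}$, define
$$
\begin{aligned}
\hat f(x)&=\sum_{z\in S}a(x,z)y_z,\qquad U=\max_{x\in X}\Big\{\hat f(x)-\frac{h_s(x)^2}{\epsilon_s}\Big\},\\
h^+(x)&=\big(U-\hat f(x)\big)_++\frac{h_s(x)}8+\epsilon_s .
\end{aligned}\tag{5}
$$
Let $\hat x$ attain the maximum defining $U$, with ties broken by a fixed order. The number $U$ estimates $f(x^*)$. The quadratic penalty prevents a coarsely estimated input from inflating it.

**Algorithm 1 (Q-WDA).** The input is an integer $m\ge0$ and design rules for stages $0,\dots,m+1$. Set $h_0\equiv1$ and $\rho=1/(32\Lambda)$. For $s=0,\dots,m$:

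1. Take the design $(S,a)$ that the rule for stage $s$ assigns to $h_s$, and take $\pi$ as in (4).
2. For each $z\in S$, set $N_z=1$ and $y_z=\mathrm{Est}(z,\rho h_s(z))$.
3. Draw $\tau$ uniformly from $\{0,\dots,|S|-1\}$, and perform the following *audit* $\tau$ times.
   - Compute $\hat x$ and $h^+$ from the current estimates.
   - With probability $1/2$ let $x=\hat x$. Otherwise draw $x$ uniformly from $S_{s+1}(h^+)$.
   - Draw $z\sim\pi(x,\cdot)$ and increase $N_z$ by one.
   - If $N_z$ is now a power of two, replace $y_z$ by $\mathrm{Est}(z,\rho h_s(z)/\sqrt{N_z})$.
4. Evaluate $\hat f,U,\hat x,h^+$ at the final estimates, and call the results $\hat f_s,U_s,\hat x_s,h_{s+1}$.

After stage $m$, play $\hat x_m$ in all remaining rounds. The algorithm halts as soon as $T$ rounds have been used.

Both $\hat x$ and the next design depend on the data, so they may select exactly the inputs whose estimates are worst. Making all estimates accurate simultaneously would cost a logarithmic factor. The audits instead refine only the estimates on which these choices rely.

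## 5 Theoretical Analysis

All results below hold under both noise models.

### 5.1 Size of Weighted Designs

Let $Q_n$ be the space of real polynomials on $\mathbb R^d$ of degree less than $n$ in each variable.

**Theorem 1.** *Let $X\subset[-1,1]^d$ be finite and nonempty, let $h:X\to(0,\infty)$, and let $n\ge1$. There is a nonempty $S\subset X$ with $|S|\le2(4n)^d$ such that*
$$\max_{x\in X}\frac{|p(x)|}{h(x)}\le2^{(d+1)/2}\max_{z\in S}\frac{|p(z)|}{h(z)}\qquad\text{for all }p\in Q_n.$$

The proof is in App. B. It compares the leverage scores, or inverse Christoffel functions, of $Q_{2n}$ and $Q_n$ under a common measure. Their averages are comparable for every measure. A fixed-point argument then gives a measure for which they are comparable at every point. Multiplying $p$ by an extremal polynomial from $Q_n$ shows that only the *ratio* of the two scores matters. The usual optimal-design argument bounds a single score and loses a factor $\sqrt{\dim Q_n}$.

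Taking $h\equiv1$ and passing to a limit shows that every compact subset of $\mathbb R^d$ has optimal polynomial meshes (end of App. B). For our algorithm we need the following consequence, proved in App. C. Its linear case is known [21].

**Corollary 1.** *Design rules for stages $0\le s\le m+1$ exist with the following parameters:*
$$
\begin{aligned}
&\Lambda=3\sqrt d, && D_s=4d && \text{linear kernel},\\
&\Lambda=2^{(d+1)/2}, && D_s=O\big(((m+2)/\log(m+2))^d\big) && \text{SE kernel},\\
&\Lambda=2^{(d+1)/2}, && D_s=O(2^{sd/\nu}) && \text{Matérn kernel}.
\end{aligned}
$$

### 5.2 Estimation Error at Selected Inputs

Let $\mathcal F_s$ be the history before stage $s$, and define the relative error
$$g_s(x)=|\hat f_s(x)-f(x)|/h_s(x).$$
For the analysis, draw $x_s^+$ uniformly from the next design set $S_{s+1}(h_{s+1})$.

**Theorem 2.** *For $0\le s\le m$ and each of the three choices $x=x^*$, $x=\hat x_s$ and $x=x_s^+$,*
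$$\mathbb E[g_s(x)^8\mid\mathcal F_s]\le8^{-8}.$$

The proof (App. D) rests on a counting argument. An estimate made when $N_z=2^j$ can be selected by at most $2^j$ audits before it is replaced. Hence the total error encountered by the audits is small, however adaptively they are directed. Stopping at a uniformly random time turns this bound on the total into a bound at the final state.

### 5.3 Regret Upper Bound

We also analyze a *high-probability variant* of Q-WDA. Let $\overline D=\sum_{s=0}^mD_s$ and $\delta\in(0,1/2]$. The variant omits step 3 and uses $\mathrm{QMC}(z,\min\{1,\rho h_s(z)\},\delta/\overline D)$ in step 2.

**Theorem 3.** *There is an absolute constant $C$ such that Q-WDA satisfies*
$$\mathbb E R_T\le C\big(\Lambda\overline D+T2^{-m}\big).$$
*With probability at least $1-\delta$, the variant satisfies $R_T\le C\big(\Lambda\overline D\log(\overline D/\delta)+T2^{-m}\big)$.*

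The proof (App. E) shows, in the sense of moments, that $h_s(x^*)=O(\epsilon_s)$ and that $\Delta=O(h_s)$ at the design points. A typical design point $z$ is queried $O(\Lambda/h_s(z))$ times, so it contributes regret $O(\Lambda)$. Choosing $m$ gives our main result (App. F).

**Theorem 4.** *For $T\ge16$ and a suitable $m$, Q-WDA satisfies*
$$
\begin{aligned}
\mathbb E R_T&=O\big(d^{3/2}\log(1+T/d^{3/2})\big) && \text{linear kernel},\\
\mathbb E R_T&=O\big((\log T)^{d+1}/(\log\log T)^d\big) && \text{SE kernel},\\
\mathbb E R_T&=O\big(T^{d/(\nu+d)}\big) && \text{Matérn kernel}.
\end{aligned}
$$
*With probability at least $1-\delta$, the regret of the variant obeys the same bounds multiplied by $\log((d\log T)/\delta)$, $\log((\log T)/\delta)$ and $\log(T/\delta)$, respectively.*

For the SE kernel, the exponent of $\log T$ falls from $3(d+1)/2$ to $d+1$. For the Matérn kernel, the exponent $d/(\nu+d)$ is smaller than the optimal classical exponent $(\nu+d)/(2\nu+d)$ [6] for *every* $\nu>0$. The bound stated in [1] has this property only for $\nu>2d$.

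### 5.4 Regret Lower Bound

For the linear kernel with $B=\sigma=1$ and $d\ge2$, Liu, Li and Lui [5] exhibit a compact subset of the unit sphere on which every learner has worst-case expected regret $\Omega(d^{3/2}\log(1+T/d^{3/2}))$. The first bound in Theorem 4 is therefore optimal. The next theorem shows that the other two are optimal as well.

**Theorem 5.** *Suppose that $\mathcal X$ has nonempty interior, and fix $B,\sigma>0$. For all sufficiently large $T$ and every learner, there is an instance with $\|f\|_{H_k}\le B$ and rewards in $\{-\sigma,\sigma\}$ on which*
$$
\begin{aligned}
\mathbb E R_T&=\Omega\big((\log T)^{d+1}/(\log\log T)^d\big) && \text{SE kernel},\\
\mathbb E R_T&=\Omega\big(T^{d/(\nu+d)}\big) && \text{Matérn kernel}.
\end{aligned}
$$

The proof is in App. G. We add a bump of unknown height $\theta$ to a baseline function. The probability that the learner rarely visits the bump extends to a holomorphic function of $\theta$, whose growth is controlled by the weighted number of visits. Low regret forces this function to be large at $0$ and small on an interval, which is possible only if it grows quickly. For the SE kernel, we build the bumps from a polynomial partition of unity.

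## 6 Conclusion

We have determined the minimax expected regret of quantum BO for the SE and Matérn kernels, and matched the known lower bound for the linear kernel. The results have three limitations. First, they concern oracle queries only: our polynomial designs can be found by exhaustive search and linear programming, but we give no efficient construction. Second, the SE and Matérn rates are sharp for fixed $d$, and we have not optimized the dependence of their constants on $d$. Third, Theorem 5 uses rewards of both signs. Our upper bounds cover rewards in $[0,1]$, but we do not claim Theorem 5 for that smaller class.

## A Proof of Lemma 2

As in robust phase estimation [22], we demand higher confidence at coarser scales, where queries are cheap.

Let $e_i=2^i\epsilon/4$, and let $I\ge0$ be the least integer with $e_I\ge1$. Set $Z_I=0$, so that $|Z_I-f(x)|\le e_I$. For $i=I-1,\dots,0$, run $\mathrm{QMC}(x,e_i,2^{-9(i+1)})$, and let $Z_i$ be the projection of its output onto $[Z_{i+1}-e_{i+1},Z_{i+1}+e_{i+1}]$. Return $Z_0$. The number of queries is at most
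$$\sum_{i\ge0}9C_0(i+1)/e_i=144C_0/\epsilon.$$

Say that call $i$ fails if its error exceeds $e_i$. Projection onto an interval containing $f(x)$ does not increase the distance to $f(x)$. By induction, $|Z_i-f(x)|\le e_i$ if no call of index at least $i$ fails. If $i$ is the largest failing index, then
$$|Z_0-f(x)|\le e_{i+1}+(e_1+\dots+e_{i+1})\le3e_{i+1}.$$
Therefore
$$\mathbb E|Z_0-f(x)|^8\le e_0^8\Big(1+3^8\sum_{i\ge0}2^{8(i+1)}2^{-9(i+1)}\Big)\le(4e_0)^8=\epsilon^8.\qquad\square$$

## B Proof of Theorem 1

The claim is unchanged if $h$ is multiplied by a constant, so assume $w:=1/h\le1$. Let $v(x)$ be the vector of the $n^d$ monomials spanning $Q_n$. Let $\bar v(x)$ be the vector of monomials spanning $Q_{2n}$, arranged in the $2^d$ blocks $x^{ne}v(x)$, $e\in\{0,1\}^d$. For a probability vector $\mu$ on $X$ and $\eta\in(0,1]$, define
$$G=\sum_x\mu(x)v(x)v(x)^\top,\qquad \bar G=\sum_x\mu(x)w(x)^2\bar v(x)\bar v(x)^\top,$$
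$$A_\eta(x)=v(x)^\top(G+\eta I)^{-1}v(x),\qquad \bar A_\eta(x)=w(x)^2\bar v(x)^\top(\bar G+\eta I)^{-1}\bar v(x).$$

**Step 1: comparison on average.** Put
$$\alpha(\eta)=\sum_x\mu(x)A_\eta(x)=\operatorname{Tr}\big(G(G+\eta I)^{-1}\big)=n^d-\eta\operatorname{Tr}(G+\eta I)^{-1}.$$
The diagonal entry of $G$ for the constant monomial equals $1$, so $G$ has an eigenvalue at least $1$. Hence $1/2\le\alpha(\eta)\le n^d$.

Since $w(x)^2x^{2ne}\le1$, each diagonal block of $\bar G$ satisfies $\bar G_{ee}\preceq G$. For a positive definite matrix $P$, the Schur complement formula gives $(P^{-1})_{ee}\succeq(P_{ee})^{-1}$. It follows that $\operatorname{Tr}(\bar G+\eta I)^{-1}\ge2^d\operatorname{Tr}(G+\eta I)^{-1}$, and so
$$\sum_x\mu(x)\bar A_\eta(x)=(2n)^d-\eta\operatorname{Tr}(\bar G+\eta I)^{-1}\le2^d\alpha(\eta).\tag{6}$$

**Step 2: comparison at every point.** Fix $M>1$. Let $L=2n^d$ and $\eta_i=M^{-i}$, and define
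$$\Phi_\mu(x)=\sum_{i=0}^{L-1}\big(\bar A_{\eta_{i+1}}(x)-2^{d+1}A_{\eta_i}(x)\big).$$
By (6), every $\mu$ satisfies
$$\sum_x\mu(x)\Phi_\mu(x)\le2^d\Big(\alpha(\eta_L)-\alpha(\eta_0)-\sum_{i=0}^{L-1}\alpha(\eta_i)\Big)\le2^d(n^d-L/2)=0.\tag{7}$$
We now use the map from Nash's proof of the existence of equilibria [23]:
$$\mu\mapsto\frac{\mu+(\Phi_\mu)_+}{1+t_\mu},\qquad t_\mu=\sum_x(\Phi_\mu(x))_+.$$
It is a continuous self-map of the simplex, so Brouwer's theorem gives a fixed point $\mu$. There $t_\mu\mu=(\Phi_\mu)_+$, and (7) yields
$$\sum_x(\Phi_\mu(x))_+^2=t_\mu\sum_x\mu(x)\Phi_\mu(x)\le0.$$
Thus $\Phi_\mu\le0$ on $X$. In particular, for each $x\in X$ there is an $\eta\in\{\eta_0,\dots,\eta_{L-1}\}$ with
$$\bar A_{\eta/M}(x)\le2^{d+1}A_\eta(x).\tag{8}$$

**Step 3: reducing the support.** The matrices $G$ and $\bar G$ are determined by the $\mu$-means of $(2n-1)^d+(4n-1)^d<2(4n)^d$ real functions. By Carathéodory's theorem, some probability vector whose support $S$ has at most $2(4n)^d$ points gives the same two matrices. Replace $\mu$ by this vector. Inequality (8) still holds.

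**Step 4: the norming inequality.** Fix $p\in Q_n$ and $x\in X$, and take $\eta$ as in (8). Put
$$A=A_\eta(x)>0,\qquad c=(G+\eta I)^{-1}v(x),\qquad q=c^\top v\in Q_n.$$
Then $q(x)=A$ and $c^\top Gc+\eta\|c\|^2=A$.

The product $pq$ lies in $Q_{2n}$, so $pq=\bar c^\top\bar v$ for its coefficient vector $\bar c$. Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$. Young's convolution inequality gives $\|\bar c\|\le|p|_1\|c\|$. Moreover,
$$\bar c^\top\bar G\bar c=\sum_{z\in S}\mu(z)w(z)^2p(z)^2q(z)^2\le\max_S(wp)^2\cdot c^\top Gc.$$
By Cauchy–Schwarz and (8),
$$
\begin{aligned}
w(x)^2p(x)^2A^2=\big(w(x)\bar c^\top\bar v(x)\big)^2
&\le\bar A_{\eta/M}(x)\Big(\bar c^\top\bar G\bar c+\frac\eta M\|\bar c\|^2\Big)\\
&\le2^{d+1}A\cdot\max\Big\{\max_S(wp)^2,\frac{|p|_1^2}M\Big\}\cdot A.
\end{aligned}
$$
Divide by $A^2$. The set $S$ depends on $M$, but not on $p$ or $x$. Since $X$ is finite, one set $S$ occurs along a sequence $M\to\infty$. Passing to the limit along this sequence proves the theorem. $\square$

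**Compact sets.** Let $E$ be nonempty and compact, and rescale it into $[-1,1]^d$. Apply the theorem with $h\equiv1$ to increasing finite subsets of $E$ whose union is dense. View the resulting sets as tuples of length $2(4n)^d$, repeating points if necessary. A subsequence converges to a tuple $S$ in $E$. By continuity, $\max_E|p|\le2^{(d+1)/2}\max_S|p|$ for all $p\in Q_n$.

## C Proof of Corollary 1

**From norming sets to designs.** Let $\mathcal V$ be a linear space of functions on $X$, and suppose that
$$\max_X|p|/h\le\Lambda\max_S|p|/h\qquad\text{for all }p\in\mathcal V.\tag{9}$$
For each $x$, the map $(p(z)/h(z))_{z\in S}\mapsto p(x)/h(x)$ is then a well-defined linear functional of norm at most $\Lambda$ on a subspace of $\ell_\infty(S)$. By Hahn–Banach, it is represented by a vector $b^x$ with $\|b^x\|_1\le\Lambda$. The coefficients $a(x,z)=b^x_zh(x)/h(z)$ satisfy (2), and $p(x)=\sum_za(x,z)p(z)$ for all $p\in\mathcal V$.

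Suppose also that $h\ge\epsilon_s$, and that every $f$ with $\|f\|_{H_k}\le B$ is uniformly within
$$\zeta_s=\frac{\epsilon_s}{16(1+\Lambda)}$$
of some element of $\mathcal V$. Then the left side of (3) is at most
$$\zeta_s\Big(1+\sum_z|a(x,z)|\Big)\le\zeta_s(1+\Lambda)\frac{h(x)}{\epsilon_s}=\frac{h(x)}{16}.$$
It remains to choose $\mathcal V$ and $S$ for each kernel.

**Linear kernel.** Let $\mathcal V$ be the space of linear functions, so there is no approximation error. Put $\phi_x=x/h(x)$, and work in the span of these vectors, which has dimension $r\le d$. If $r=0$, any singleton $S$ works.

Otherwise, the Kiefer–Wolfowitz theorem [19] gives a probability vector $\mu$ such that $G=\sum_x\mu(x)\phi_x\phi_x^\top$ is invertible and $\phi_x^\top G^{-1}\phi_x\le r$ for all $x$, with equality on the support of $\mu$. The sparsification theorem of [20] gives nonnegative weights $\mu'$, supported on a set $S$ of at most $4r$ points of that support, with
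$$G\preceq G':=\sum_x\mu'(x)\phi_x\phi_x^\top\preceq9G.$$
Hence $r\sum_x\mu'(x)=\operatorname{Tr}(G^{-1}G')\le9r$. For all $\theta$ and $x$,
$$(\theta^\top\phi_x)^2\le r\,\theta^\top G\theta\le r\,\theta^\top G'\theta\le9r\max_{z\in S}(\theta^\top\phi_z)^2.$$
This is (9) with $\Lambda=3\sqrt d$.

**SE kernel.** For a stationary kernel with spectral probability measure $\chi$, the Fourier feature map represents every $f$ with $\|f\|_{H_k}\le B$ as
$$f(x)=\int e^{i\omega^\top x}u(\omega)\,\chi(d\omega),\qquad\|u\|_{L^2(\chi)}\le B.\tag{10}$$
For the SE kernel, $\chi=\mathcal N(0,l^{-2}I)$. Replace the exponential by its Taylor polynomial of degree $n-1$ and take real parts. This gives $p\in Q_n$ such that, on $\mathcal X$,
$$|f(x)-p(x)|\le\frac B{n!}\Big(\int|\omega^\top x|^{2n}\chi(d\omega)\Big)^{1/2}\le\frac{B(\sqrt{2d}/l)^n}{\sqrt{n!}}.$$
Here we used $\|x\|\le\sqrt d$ and $(2n-1)!!\le2^nn!$. The bound is at most $\zeta_{m+1}$ for some $n=O((m+2)/\log(m+2))$. Take $\mathcal V=Q_n$ and apply Theorem 1.

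**Matérn kernel.** Let $n=\lfloor\nu\rfloor+1$. For $r\in(0,1]$, partition $X$ into $O(r^{-d})$ nonempty cells of diameter at most $r$. On a cell containing $x_0$, discard the frequencies $\|\omega\|>1/r$ in (10). For the other frequencies, expand $e^{i\omega^\top(x-x_0)}$ to degree $n-1$. Taking real parts gives a polynomial in $Q_n$ whose error on the cell is at most
$$B\Big(\int\min\{1,r\|\omega\|\}^{2n}\chi(d\omega)\Big)^{1/2}=O(r^\nu).$$
The last step follows by rescaling $\omega$, since $\chi$ has density $O(\|\omega\|^{-2\nu-d})$ and $n>\nu>0$.

Choose $r$ to be a sufficiently small constant times $\epsilon_s^{1/\nu}$, so that the error is at most $\zeta_s$. Let $\mathcal V$ consist of the functions that agree on each cell with an element of $Q_n$. Apply Theorem 1 to each cell and let $S$ be the union of the resulting sets. Then (9) holds with $\Lambda=2^{(d+1)/2}$ and $|S|=O(2^{sd/\nu})$. $\square$

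## D Proof of Theorem 2

Condition on $\mathcal F_s$, which fixes $h_s,S,a$ and $\pi$. Each call to $\mathrm{Est}$ uses fresh registers. We may therefore draw in advance a table of independent outputs $y_{z,j}$ of $\mathrm{Est}(z,\rho h_s(z)2^{-j/2})$, for $z\in S$ and $j\ge0$. The algorithm uses $y_{z,j}$ while $2^j\le N_z<2^{j+1}$. Define
$$\xi_{z,j}=\frac{|y_{z,j}-f(z)|}{h_s(z)},\qquad W_z=\sum_{j\ge0}2^j\xi_{z,j}^8.$$
Lemma 2 gives $\mathbb EW_z\le\rho^8\sum_j2^{-3j}\le2\rho^8$.

For the analysis, run the audits for $|S|$ steps, independently of $\tau$. The algorithm outputs the state after $\tau$ steps. Denote by $\hat f^{(t)}$, $\hat x^{(t)}$, $S^{(t)}$ and $\xi_z^{(t)}$ the values of $\hat f$, $\hat x$, $S_{s+1}(h^+)$ and $|y_z-f(z)|/h_s(z)$ after $t$ audits. Put
$$\mathcal E_t(x)=\sum_{z\in S}\pi(x,z)\big(\xi_z^{(t)}\big)^8.$$
By (3), (4) and Jensen's inequality,
$$\frac{|\hat f^{(t)}(x)-f(x)|}{h_s(x)}\le\frac1{16}+\Lambda\sum_z\pi(x,z)\xi_z^{(t)}\le\frac1{16}+\Lambda\,\mathcal E_t(x)^{1/8}.\tag{11}$$

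For the fixed input $x^*$, we have $\mathcal E_\tau(x^*)\le\sum_z\pi(x^*,z)W_z$. Hence $\mathbb E\,\mathcal E_\tau(x^*)\le2\rho^8$.

For the other two inputs, let $z_{t+1}$ be the design point drawn in audit $t+1$. Each draw of $z$ increases $N_z$, so $z$ is drawn at most $2^j$ times while $y_{z,j}$ is in use. Therefore, on every sample path,
$$\sum_{t=0}^{|S|-1}\big(\xi^{(t)}_{z_{t+1}}\big)^8\le\sum_{z\in S}W_z.\tag{12}$$
Given the table and the first $t$ audits, the $t$-th term on the left has expectation
$$\frac12\mathcal E_t(\hat x^{(t)})+\frac1{2|S^{(t)}|}\sum_{x\in S^{(t)}}\mathcal E_t(x).$$
Take expectations in (12) and divide by $|S|$. Since $\tau$ is uniform and independent of the audit process,
$$\tfrac12\mathbb E\,\mathcal E_\tau(\hat x_s)+\tfrac12\mathbb E\,\mathcal E_\tau(x_s^+)\le2\rho^8.$$

Thus $\mathbb E\,\mathcal E_\tau(x)\le4\rho^8\le(2\rho)^8$ for all three choices of $x$. By (11) and Minkowski's inequality,
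$$(\mathbb E\,g_s(x)^8)^{1/8}\le\frac1{16}+2\Lambda\rho=\frac18.\qquad\square$$

## E Proof of Theorem 3

We analyze the run in which all $m+1$ stages are completed, regardless of the horizon. Let $L_s$ be the sum of $\Delta$ over the queries of stage $s$. Since $\Delta\ge0$, (1) gives
$$R_T\le1+\sum_{s=0}^mL_s+T\Delta(\hat x_m).\tag{13}$$
In this appendix, $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable.

**Step 1: pathwise inequalities.** Put $u_s=h_s(x^*)/\epsilon_s$ and $V_s=g_s(x^*)u_s+u_s^2$. The definition of $U_s$ and the inequality $gh-h^2/\epsilon\le\epsilon g^2/4$ give
$$U_s-f(\hat x_s)\le\tfrac14\epsilon_sg_s(\hat x_s)^2,\qquad f(x^*)-U_s\le\epsilon_sV_s.\tag{14}$$
Since $f(\hat x_s)\le f(x^*)$, the first inequality implies
$$U_s-\hat f_s(x^*)\le\epsilon_s\big(g_s(\hat x_s)^2/4+g_s(x^*)u_s\big).$$
Substituting into (5) and using $\epsilon_{s+1}=\epsilon_s/2$, we obtain
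$$u_{s+1}\le\tfrac12g_s(\hat x_s)^2+\big(2g_s(x^*)+\tfrac14\big)u_s+2.\tag{15}$$
For every $x\in X$, the second inequality in (14) gives
$$\Delta(x)\le\epsilon_sV_s+(U_s-\hat f_s(x))_++g_s(x)h_s(x)\le\big(V_s+1+8g_s(x)\big)h_{s+1}(x).\tag{16}$$
Adding the two inequalities in (14) gives
$$\Delta(\hat x_s)\le\epsilon_s\big(V_s+g_s(\hat x_s)^2/4\big).\tag{17}$$

**Step 2: moments.** The variable $u_s$ is $\mathcal F_s$-measurable, so Theorem 2 gives $\|g_s(x^*)u_s\|_4\le\|u_s\|_4/8$. It also gives $\|g_s(\hat x_s)^2\|_4\le1/64$. By (15),
$$\|u_{s+1}\|_4\le\tfrac1{128}+\tfrac12\|u_s\|_4+2.$$
As $u_0=1$, induction yields $\|u_s\|_4\le5$, and hence $\|V_s\|_2\le26$. From (17) we get $\mathbb E\Delta(\hat x_m)\le27\epsilon_m$.

From (16) and Theorem 2 we get $\|\Delta(x_s^+)/h_{s+1}(x_s^+)\|_2\le28$. Write $S=S_s(h_s)$ and $r_s(z)=\Delta(z)/h_s(z)$. Since also $r_0\le1$, we conclude that
$$\mathbb E\Big[\frac1{|S|}\sum_{z\in S}r_s(z)^2\Big]\le28^2\qquad(0\le s\le m).\tag{18}$$

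**Step 3: regret of a stage.** The final counters of stage $s$ satisfy $\sum_zN_z=|S|+\tau\le2|S|$. By Lemma 2 and Cauchy–Schwarz,
$$
\begin{aligned}
L_s&\le\sum_{z\in S}\Delta(z)\sum_{j\ge0:\,2^j\le N_z}\frac{C_12^{j/2}}{\rho h_s(z)}
\le\frac{4C_1}\rho\sum_{z\in S}r_s(z)\sqrt{N_z}\\
&\le\frac{6C_1D_s}\rho\Big(\frac1{|S|}\sum_{z\in S}r_s(z)^2\Big)^{1/2}.
\end{aligned}
$$
By (18) and Jensen's inequality, $\mathbb EL_s\le168C_1D_s/\rho=O(\Lambda D_s)$. Substituting into (13) proves the first claim.

**Step 4: the high-probability variant.** The variant makes at most $\overline D$ calls to QMC. With probability at least $1-\delta$, all of them meet their target accuracy. On this event, (2) and (3) give $g_s(x)\le1/16+\Lambda\rho\le1/8$ for all $s$ and $x$.

Inequalities (15)–(17) then give $u_s\le5$, $\Delta\le28h_s$ on $X$, and $\Delta(\hat x_m)\le27\epsilon_m$. Since $\Delta\le1$, each call contributes at most
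$$C_0\,\Delta(z)\max\{1,1/(\rho h_s(z))\}\log(\overline D/\delta)\le(28C_0/\rho)\log(\overline D/\delta)$$
to $\sum_sL_s$. The second claim follows from (13). $\square$

## F Proof of Theorem 4

We substitute Corollary 1 into Theorem 3.

For the linear kernel with $T\le d^{3/2}$, we trivially have $R_T\le T\le d^{3/2}\log_2(1+T/d^{3/2})$. For larger $T$, take $m=\lceil\log_2(T/d^{3/2})\rceil$. Then $\Lambda\overline D=12d^{3/2}(m+1)$ and $T2^{-m}\le d^{3/2}$.

For the SE kernel, take $m=\lceil\log_2T\rceil$. Then $\overline D=O((\log T)^{d+1}/(\log\log T)^d)$ and $T2^{-m}\le1$.

For the Matérn kernel, take $m=\lceil\frac\nu{\nu+d}\log_2T\rceil$. The sum defining $\overline D$ is geometric, so $\overline D=O(2^{md/\nu})$. Both this quantity and $T2^{-m}$ are $O(T^{d/(\nu+d)})$.

In each case, $\log(\overline D/\delta)$ is bounded by a constant times the stated extra factor. $\square$

## G Proof of Theorem 5

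In this appendix, $B,\sigma>0$ are arbitrary. To a function with $|f|\le\sigma/2$ we associate the two-qubit oracles
$$\mathcal O_x=\mathrm{CNOT}\,(\mathrm{Rot}(\vartheta_x)\otimes I),\qquad\vartheta_x=\frac\pi4+\frac12\arcsin\frac{f(x)}\sigma,\tag{19}$$
where $\mathrm{Rot}(\vartheta)$ is the planar rotation by $\vartheta$. Thus $\mathcal O_x|00\rangle=\cos\vartheta_x|00\rangle+\sin\vartheta_x|11\rangle$. We read the bits $0$ and $1$ as the rewards $-\sigma$ and $\sigma$. The mean reward is then $-\sigma\cos2\vartheta_x=f(x)$.

**Lemma 3.** *Let $K\ge1$ and $\kappa\in(0,1]$. Suppose that $\psi_0,\dots,\psi_K\in H_k$ are nonnegative on $\mathcal X$ and satisfy*
$$\sum_{i=0}^K\psi_i\le1\ \text{on }\mathcal X,\qquad\max_{\mathcal X}\psi_0=1,\qquad\max_{\mathcal X}\psi_i\ge\kappa,\qquad\|\psi_i\|_{H_k}\le J.$$
*Let $0<b\le(\kappa/7)\min\{\sigma/2,B/J\}$. Suppose that a learner has expected regret at most $R$ on every instance (19) with $\|f\|_{H_k}\le B$. Then*
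$$R\ge c_1Tb\,e^{-c_2R/K},$$
*where $c_1,c_2>0$ depend only on $\kappa$ and $\sigma$.*

*Proof.* We will take $c_1\le\kappa/16$, so we may assume $R\le\kappa Tb/16$.

**Step 1: an event that separates the instances.** Let $Y_i=\sum_{t=1}^T\psi_i(x_t)$. Under $f_0=b\psi_0$, the regret equals $b\sum_t(1-\psi_0(x_t))$, which is at least $b\sum_{i\ge1}Y_i$. Fix $i\ge1$ with $\mathbb E_0Y_i\le R/(Kb)$, and put
$$M=\frac{2R}{Kb},\qquad E=\{Y_i\le M\},\qquad\beta=\frac{2b}\kappa,\qquad f_\theta=f_0+\theta\psi_i.$$
By the condition on $b$, we have $|f_\theta|\le\sigma/2$ for complex $|\theta|\le3\beta$, and $\|f_\theta\|_{H_k}\le B$ for real $|\theta|\le3\beta$. For real $\theta$, let $P(\theta)$ be the probability of $E$ under $f_\theta$. Markov's inequality gives $P(0)\ge1/2$.

For $\theta\in[\beta,2\beta]$ we have $\max f_\theta\ge2b$. On $E$,
$$\sum_tf_\theta(x_t)\le Tb+2\beta M=Tb+\frac{8R}{\kappa K}\le\frac32Tb.$$
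So the regret is at least $Tb/2$ on $E$, and
$$P(\theta)\le\frac{2R}{Tb}\qquad(\beta\le\theta\le2\beta).\tag{20}$$

**Step 2: holomorphic extension.** Formula (19) defines $\mathcal O_x(\theta)$ and its inverse as holomorphic functions on a neighborhood of the disc $|\theta|\le3\beta$. The angle $\vartheta_x(0)$ is real, and $|\arcsin'(u)|\le2$ for complex $|u|\le1/2$. Hence $|\operatorname{Im}\vartheta_x(\theta)|\le|\theta|\psi_i(x)/\sigma$. Since $\|\mathrm{Rot}(\vartheta)\|=e^{|\operatorname{Im}\vartheta|}$, the query operator of a round at $x$ has norm at most
$$\exp(|\theta|\psi_i(x)/\sigma).\tag{21}$$
This covers inverse, controlled and omitted queries.

Fix the learner's random seed and purify its initial state. Write all operations between queries in Kraus form. The learner becomes a finite tree, in which the Kraus operators $\mathsf M_j$ leaving any node satisfy $\sum_j\mathsf M_j^\dagger\mathsf M_j=I$ and do not depend on $\theta$. A complete path $\gamma$ determines $x_1,\dots,x_T$, and hence the value $Y_i(\gamma)$. Let $\phi_\gamma(\theta)$ be the unnormalized final vector along $\gamma$. It is holomorphic in $\theta$, and for real $\theta$ its squared norm is the probability of $\gamma$.

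Divide each query operator by its bound (21), which makes it a contraction. The sum of squared norms over a level of the tree then cannot increase from one level to the next. Therefore
$$\sum_\gamma e^{-2|\theta|Y_i(\gamma)/\sigma}\|\phi_\gamma(\theta)\|^2\le1,\qquad\text{and so}\qquad\sum_{\gamma\in E}\|\phi_\gamma(\theta)\|^2\le e^{2|\theta|M/\sigma}.$$
The function $\sum_{\gamma\in E}\phi_\gamma(\bar\theta)^\dagger\phi_\gamma(\theta)$ is holomorphic and equals the probability of $E$ for real $\theta$. By Cauchy–Schwarz, its modulus is at most $e^{2|\theta|M/\sigma}$. This bound does not depend on the seed, so averaging over the seed preserves both the bound and holomorphy. Thus $P$ extends holomorphically to $|\theta|<3\beta$, with
$$|P(\theta)|\le e^{6\beta M/\sigma}=e^{24R/(\kappa\sigma K)}.\tag{22}$$

**Step 3: propagation of smallness.** Let $\lambda\in(0,1)$ be the harmonic measure at $0$ of the slit $[1,2]$ in the domain $\{|\theta|<3\}\setminus[1,2]$. It is an absolute constant. By the two-constants theorem [24, Sec. 4.3], a holomorphic function on this disc that is bounded by $M_1$, and by $M_0\le M_1$ on the slit, has modulus at most $M_0^\lambda M_1^{1-\lambda}$ at $0$. Applying this to $\theta\mapsto P(\beta\theta)$ with (20) and (22) gives
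$$\frac12\le\Big(\frac{2R}{Tb}\Big)^\lambda e^{24R/(\kappa\sigma K)}.$$
The lemma follows with $c_1=\min\{\kappa/16,2^{-1-1/\lambda}\}$ and $c_2=24/(\lambda\kappa\sigma)$. $\square$

We now apply Lemma 3, with $R$ the learner's worst-case expected regret over the instances (19) with $\|f\|_{H_k}\le B$.

**SE kernel.** Let $t_j=\cos((2j-1)\pi/(2n))$ for $j=1,\dots,n$. The Hermite–Fejér polynomials
$$F_j(t)=\frac{4^{n-1}}{n^2}(1-tt_j)\prod_{j'\ne j}(t-t_{j'})^2$$
are nonnegative on $[-1,1]$ and satisfy $F_j(t_j)=1$ and $\sum_jF_j\equiv1$ [25, Ch. XIV].

The set $\mathcal X$ contains a cube, and consecutive nodes are at most $\pi/n$ apart. For large $n$, it therefore contains distinct points $z_0,\dots,z_K$ of the grid $\{t_1,\dots,t_n\}^d$ with $K=\Omega(n^d)$. For $z_i=(t_{j_1},\dots,t_{j_d})$, define
$$\psi_i(x)=k(x,z_0)\,F_{j_1}(x_1)\cdots F_{j_d}(x_d).$$
On $\mathcal X$, these functions are nonnegative and their sum is at most $1$. Also $\psi_0(z_0)=1$ and $\psi_i(z_i)\ge\kappa:=e^{-2d/l^2}$.

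To bound their norms, use the expansion
$$k(x,x')=\sum_{\alpha\in\mathbb N_0^d}e_\alpha(x)e_\alpha(x'),\qquad e_\alpha(x)=\frac{k(x,z_0)(x-z_0)^\alpha}{l^{|\alpha|}\sqrt{\alpha!}},$$
which shows that $\|e_\alpha\|_{H_k}\le1$. When expanded about any point of $[-1,1]$, each linear factor of $F_j$ has coefficients of absolute sum at most $3$. The coefficients of $F_j$ therefore have absolute sum at most $36^n$. Since $\deg F_j<2n$,
$$\|\psi_i\|_{H_k}\le\Big(36^n\max\{1,l\}^{2n}\sqrt{(2n)!}\Big)^d=e^{O(n\log n)}.$$

Take $n=\lfloor c\log T/\log\log T\rfloor$, with $c>0$ small enough that this bound is at most $J=T^{1/4}$. For large $T$, Lemma 3 applies with $b=T^{-1/2}$ and gives $R\ge c_1\sqrt T\,e^{-c_2R/K}$. Hence $R\ge c_1T^{1/4}$ or $R\ge K\log T/(4c_2)$. In both cases,
$$R=\Omega\big((\log T)^{d+1}/(\log\log T)^d\big).$$

**Matérn kernel.** Fix a smooth function $\psi$ supported in the unit ball, with $0\le\psi\le\psi(0)=1$. Let $r=T^{-1/(\nu+d)}$. For large $T$, the set $\mathcal X$ contains disjoint balls of radius $r$ with centers $z_0,\dots,z_K$, where $K=\Omega(r^{-d})$. Put $\psi_i(x)=\psi((x-z_i)/r)$. The Fourier formula for the RKHS norm gives
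$$\|\psi_i\|_{H_k}^2\le C\int(1+\|\omega\|^2)^{\nu+d/2}\,r^{2d}|\hat\psi(r\omega)|^2\,d\omega=O(r^{-2\nu}).$$
Lemma 3 applies with $\kappa=1$ and $b=cr^\nu$ for a small constant $c>0$. It shows that $R\ge K$ or $R\ge c_1e^{-c_2}Tb$. Both $K$ and $Tb$ are $\Omega(T^{d/(\nu+d)})$, which completes the proof. $\square$
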